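\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On the Tails of Continuized Nesterov Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The continuized Nesterov acceleration takes its gradient steps at the times of a Poisson clock, with parameters that depend on the time and not on the number of past steps. Its expected error is $O(1/t^2)$. We ask what is lost by not counting the steps, and find that the loss is in the tails. For every $p>1$, the $p$-th moment of the error diverges exponentially on a one-dimensional quadratic, and the high-probability bound given by Markov's inequality has the right exponent. A divergence of this kind is forced by acceleration. Among all linear methods whose coefficients depend only on time, the best worst-case $L^p$ error is of order $p/t^2$, for $p$ up to order $t/\log t$; in the strongly convex case, the best exponential rate is of order $\min(\sqrt{\mu/(pL)},1/p)$. The lower bounds extend to randomized coordinate descent. The upper bounds are reached by retuning the continuized acceleration, which then has error $O(\log(1/\delta)/t^2)$ with probability $1-\delta$, instead of $O(1/(\delta t^2))$.
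\end{abstract}

\maketitle

\section{Introduction}

Large optimization problems are often solved by agents that work asynchronously and do not know how many updates the others have made. This is an obstacle to the acceleration of \citet{nesterov1983}, which is organized around an iteration counter. The \emph{continuized} acceleration of \citet{berthier2021} removes the counter: gradient steps occur at the times of a Poisson process, and everything else is governed by the time $t$. The idea has since been applied to gossip and decentralized optimization \citep{even2021,nabli2023} and to non-convex problems \citep{wang2023,hermant2025}.

Throughout, $f:\R^d\to\R$ is a differentiable function with a minimizer $x_*$, such that
\begin{align*}
\forall x,y\in\R^d,\qquad \frac{\mu}{2}\Vert y-x\Vert^2\leq f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leq\frac L2\Vert y-x\Vert^2\, .
\end{align*}
We speak of the convex case if $\mu=0$ and of the strongly convex case if $\mu>0$. In expectation, the continuized acceleration has the same rates as Nesterov's method, namely $O(t^{-2})$ and $O(\exp(-t\sqrt{\mu/L}))$. However, its error is random even when the gradients are exact. To our knowledge, the finite-time guarantees for a single run all go through Markov's inequality, and lose a factor $1/\delta$ at confidence $1-\delta$; see \citet{wang2023} and the sharper statements of \citet[Section 4.2]{hermant2025}, who also obtain almost sure asymptotic rates.

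In this paper, we ask whether a clock can replace a counter beyond the first moment. The answer has three parts. First, the error of the continuized acceleration is heavy-tailed: all its moments of order $p>1$ can diverge exponentially fast, and the exponent of $1/\delta$ cannot be improved. Second, for any given $p$, the same process with other parameters has an $L^p$ error $O(p/t^2)$. This replaces the factor $1/\delta$ by $\log(1/\delta)$. Third, the factor $p$ is necessary for every linear method whose coefficients depend only on time, whatever its memory and its schedule. In particular, a method of this kind that has light tails cannot beat gradient descent by more than a logarithm. A method with a counter, run on the same clock, has none of these limitations.

That products of random factors create heavy tails is classical \citep{kesten1973}, and has been observed for stochastic gradient methods \citep{gurbuzbalaban2021,hodgkinson2021}. The closest phenomenon that we know of is in linear stochastic approximation, where \citet{durmus2021} control the $p$-th moment with stepsizes of order $1/p$ and show that exponential tail bounds can fail. Moment bounds are also given by \citet{anderson2025} for randomized linear solvers, and by \citet{wu2026} for stochastic Nesterov iterations with constant parameters. These works study given recursions, and do not determine the best rate that is compatible with a moment. \citet{fatkhullin2025} prove a polynomial dependence on $1/\delta$ for a class of methods with fixed coefficients, caused by heavy-tailed gradient noise. Here the gradients are exact, and gradient descent on the same clock is monotone. The tails come from acceleration.

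\medskip\noindent
\textbf{Notations.}
For a starting point $x_0\neq x_*$, we measure performance by the normalized error
\[
\cE(x)=\frac{f(x)-f(x_*)}{L\Vert x_0-x_*\Vert^2}\, .
\]
For a real random variable, $\Vert X\Vert_p=(\E|X|^p)^{1/p}$. A dot denotes a derivative in time.

\medskip\noindent
\textbf{Structure of the paper.}
Section~\ref{sec:reminders} recalls the continuized acceleration, and Section~\ref{sec:tails} describes its tails. Section~\ref{sec:retuned} gives the parameters that control a prescribed moment. Section~\ref{sec:optimality} shows that the resulting rates are optimal. Complete proofs are in the appendices.

\section{Reminders on the continuized acceleration}
\label{sec:reminders}

Let $T_0=0$, and let the gaps $\Delta_k=T_k-T_{k-1}$, $k\geq1$, be independent exponential variables of mean $1$. Let $N_t$ be the number of times $T_k$ in $(0,t]$. The continuized acceleration is the right-continuous solution of
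\begin{align}
\diff x_t&=\eta_t(z_t-x_t)\diff t-\gamma_t\nabla f(x_{t-})\diff N_t\, ,\label{eq:x}\\
\diff z_t&=\eta'_t(x_t-z_t)\diff t-\gamma'_t\nabla f(x_{t-})\diff N_t\, .\label{eq:z}
\end{align}
We always start it from $z_0=x_0$, where it stays until $T_1$.

\begin{thm}[Convergence in expectation; \citealp{berthier2021}]
\label{thm:known}
\leavevmode
\begin{enumerate}
\item If $\eta_t=\frac2t$, $\eta'_t=0$, $\gamma_t=\frac1L$, $\gamma'_t=\frac t{2L}$, then $\E\,\cE(x_t)\leq 2/t^2$.
\item If $\mu>0$ and $\eta_t=\eta'_t=\sqrt{\frac\mu L}$, $\gamma_t=\frac1L$, $\gamma'_t=\frac1{\sqrt{\mu L}}$, then $\E\,\cE(x_t)\leq\exp(-t\sqrt{\mu/L})$.
\end{enumerate}
\end{thm}

In the convex case, Markov's inequality gives
\begin{equation}
\label{eq:markov}
\cE(x_t)\leq\frac{2}{\delta t^2}\qquad\text{with probability at least }1-\delta\, .
\end{equation}
For comparison, suppose that we count the steps, and perform one iteration of Nesterov's method at each time $T_k$. The error at time $t$ is then at most $2/\max(N_t,1)^2$. Since $\P(N_t\leq t/2)\leq e^{-t/8}$, this single algorithm satisfies, for all $t>0$ and all $\delta\in(0,1)$,
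\begin{equation}
\label{eq:counter}
\cE\leq\frac{128\log^2(e/\delta)}{t^2}\qquad\text{with probability at least }1-\delta\, .
\end{equation}
The rest of the paper explains the gap between \eqref{eq:markov} and \eqref{eq:counter}.

\section{Tails of the continuized acceleration}
\label{sec:tails}

We first show that the gap is not an artifact of the analysis.

\begin{thm}[Heavy tails of the continuized acceleration]
\label{thm:tails}
Take the parameters of Theorem~\ref{thm:known}.1, and let $p>1$.
\begin{enumerate}
\item On the function $f(x)=Lx^2/2$ of one variable,
\[
\liminf_{t\to\infty}\frac1t\log\E\left[\cE(x_t)^p\right]>0\, .
\]
\item There is a constant $c_p>0$ such that, for every $K\geq1$,
\[
\liminf_{t\to\infty}\ \sup_{f,\,x_0}\ \P\left(\cE(x_t)\geq\frac K{t^2}\right)\geq\frac{c_p}{K^p}\, ,
\]
where the supremum is over $L$-smooth convex functions on $\R^2$ and starting points.
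\end{enumerate}
\end{thm}

In particular, the variance of the error can grow exponentially while its mean tends to $0$. By the second part, the factor $1/\delta$ in \eqref{eq:markov} cannot be replaced by $O(\delta^{-a})$ for any $a<1$, even if we let $t\to\infty$ before $\delta\to0$.

\begin{proof}[Sketch]
The full proof is in Appendix~\ref{ap:tails}. On $f(x)=Lx^2/2$, each gradient step sends $x$ to $0$ and multiplies $z$ by a factor close to $1-\Delta_k$. Since $\E(1-\Delta_k)^2=1$, the parameters are exactly critical for the second moment of $z$, and every higher moment grows. By Cram\'er's change of measure, the process reaches a height $M$ with probability $M^{-2-o(1)}$. On a quadratic, such an excursion is later forgotten. For the second part, we build a function that transfers the excursion to a nearly flat direction, where it persists until time $t$.
\end{proof}

\section{Retuning the continuized acceleration for a given moment}
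\label{sec:retuned}

In both parts of Theorem~\ref{thm:known}, we have $\eta_t\gamma'_t=1/L$. We now divide this product by $32p$, and keep the stepsize $\gamma_t=1/L$. In the convex case, we also switch off the mixing during the second half of the run.

\begin{thm}[Convergence in $L^p$ and with high probability]
\label{thm:upper}
Let $p\geq1$, $b=64p$ and $\gamma_s\equiv1/L$.
\begin{enumerate}
\item Fix a horizon $t>0$. Take $\eta'_s=0$, $\gamma'_s=\frac{s+b}{bL}$, and $\eta_s=\frac2{s+b}$ for $s\leq t/2$, $\eta_s=0$ for $s>t/2$. Then
\[
\Vert\cE(x_t)\Vert_p\leq\frac{1024\,p}{t^2}+3e^{-t/b}\, .
\]
If $t\geq b$, then moreover $\P\left(\cE(x_t)>2800\,p/t^2\right)\leq2e^{-p}$.
\item Suppose that $\mu>0$. Take $\eta_s=\eta'_s\equiv\eta=\min\left(\sqrt{\frac{\mu}{bL}},\frac1b\right)$ and $\gamma'_s\equiv\frac2{bL\eta}$. Then for all $t\geq0$,
\[
\Vert\cE(x_t)\Vert_p\leq e^{-\eta t}\, .
\]
\end{enumerate}
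\end{thm}

\begin{proof}[Sketch]
The full proof is in Appendix~\ref{ap:upper}. Take $L=1$, $x_*=0$ and $f(x_*)=0$. Theorem~\ref{thm:known} rests on a supermartingale of the form $A_tf(x_t)+\frac{B_t}2\Vert z_t\Vert^2$. This function is poorly suited to high powers, because $f(x_t)$ can become large during a long gap of the clock, although a few gradient steps would bring it down again. We therefore regularize it along the direction $(1,\gamma'_t)$ in which the process jumps:
\begin{equation}
\label{eq:lyapunov}
\varphi(t,x,z)=\min_{v\in\R^d}\left\{A_tf(x-v)+\frac{B_t}2\Vert z-\gamma'_tv\Vert^2+\frac{C_t}2\Vert v\Vert^2\right\}.
\end{equation}
As gradient steps are nonexpansive, a jump of $(x,z)$ can be compared with a jump of the shifted pair $(x-v,z-\gamma'_tv)$. At the shifted pair the gradient is always small, so that our bound on the jump of $\varphi$ is only $O(\varphi/p)$ in absolute value. A second-order expansion then shows that $\varphi^p$ decreases in expectation. This controls a Moreau envelope of $f$ at the current point, and the final phase of gradient descent turns it into a bound on $f$.
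\end{proof}

The use of a Moreau envelope as a Lyapunov function is borrowed from \citet{davis2019}, who apply it to weakly convex stochastic optimization.

In the convex case, for $\delta\leq1/2$, the choice $p=\log(2/\delta)$ gives
\begin{equation}
\label{eq:highprob}
\cE(x_t)\leq\frac{2800\log(2/\delta)}{t^2}\qquad\text{with probability at least }1-\delta\, ,
\end{equation}
as soon as $t\geq64\log(2/\delta)$. In the strongly convex case, let $\varepsilon,\delta\in(0,1)$ and $p=\log\frac1{\varepsilon\delta}/\log\frac1\varepsilon$. Then $\P(\cE(x_t)>\varepsilon)\leq(e^{-\eta t}/\varepsilon)^p\leq\delta$ as soon as
\[
t\geq\max\left(16\sqrt{\frac L\mu\,\log\frac1\varepsilon\,\log\frac1{\varepsilon\delta}}\, ,\ 128\log\frac1{\varepsilon\delta}\right),
\]
whereas Theorem~\ref{thm:known} gives the time $\sqrt{L/\mu}\,\log\frac1{\varepsilon\delta}$. We have not optimized the constants. The mixing equations still have closed-form solutions, so the retuned process can be implemented exactly.

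\section{Optimality among methods that do not count their steps}
\label{sec:optimality}

One could hope to avoid the factor $p$ with more variables or a better schedule. We show that this is impossible in the following class.

\begin{definition}
\label{def:linear}
A \emph{linear clock-driven method} with horizon $t$ is given by two measurable real functions $h$ and $w$. It queries the points $y_k$ and outputs $\hat x$, where
\[
y_k=x_0-\sum_{1\leq j<k}h(T_k,T_j)\nabla f(y_j)\, ,\qquad\hat x=x_0-\sum_{j=1}^{N_t}w(T_j)\nabla f(y_j)\, .
\]
The functions $h$ and $w$ are deterministic. They may depend on $t$, $L$, $\mu$ and $p$, but not on $f$.
\end{definition}

We make no assumption of sign, size or regularity on $h$ and $w$. By variation of constants, the class contains \eqref{eq:x}--\eqref{eq:z} for every schedule. It also contains the versions with any number of linearly mixing variables, with averaging over time, or with restarts at prescribed times.

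The hard instances are the quadratics $f_\lambda(x)=\lambda Lx^2/2$, $0<\lambda\leq1$, in dimension one. The next theorem says that a very weak moment bound on $f_1$ forces slow convergence \emph{in expectation} on another $f_\lambda$.

\begin{thm}[Trade-off between moments and speed]
\label{thm:lower}
Let $p\geq1$. Consider a linear clock-driven method with horizon $t$ such that
\begin{equation}
\label{eq:moment}
\E\left[(2\cE(\hat x))^p\right]\leq e^t\qquad\text{on the function }f_1\, .
\end{equation}
\begin{enumerate}
\item If $t\geq p$, there is $\lambda\in(0,1]$ such that, on $f_\lambda$,
\[
\E\,\cE(\hat x)\geq\frac p{2000\,t^2}\, .
\]
\item If $0<\mu/L\leq1/(8p)$, there is $\lambda\in[\mu/L,1]$ such that, on $f_\lambda$,
\[
\E\,\cE(\hat x)\geq\frac\mu{2L}\exp\left(-23\,t\sqrt{\frac\mu{pL}}\right).
\]
\end{enumerate}
\end{thm}

\begin{proof}[Sketch]
The full proof is in Appendix~\ref{ap:lower}. As in the polynomial method for oblivious algorithms \citep[see][]{arjevani2016}, we study the mean output $m(\lambda)$ on $f_\lambda$. Counting gradients only shows that $m$ behaves like a polynomial of degree $t$. The additional observation is that, in the mean, multiplying the curvature by $\lambda$ has the same effect as multiplying the rate of the clock by $\lambda$. Thus the behavior of the method on the single function $f_1$ determines $m$. By H\"older's inequality, \eqref{eq:moment} gives $|m(\lambda)|\leq e^{O(t/p)}$ on a complex disc of radius of order $1/p$. On this disc, $m$ behaves like a polynomial of degree $t/p$, and the error is at least of order $\frac1p(t/p)^{-2}$.
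\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the best possible rates in $L^p$.

\begin{corollary}[Minimax rates in $L^p$]
\label{cor:minimax}
For $p\geq1$, let $\mathcal R_p(t)=\inf\sup\Vert\cE(\hat x)\Vert_p$, where the infimum is over linear clock-driven methods with horizon $t$, and the supremum is over $d$, $f$ and $x_0$.
\begin{enumerate}
\item In the convex case, for $t\geq p$,
\[
\max\left(\frac p{2000\,t^2},\frac12e^{-t/p}\right)\leq\mathcal R_p(t)\leq\frac{1024\,p}{t^2}+3e^{-t/(64p)}\, .
\]
In particular, $\mathcal R_p(t)$ is of order $p/t^2$ when $t\geq2$ and $p\leq t/(128\log t)$.
\item In the strongly convex case, with $\varrho=\min\left(\sqrt{\frac\mu{pL}},\frac1p\right)$, for all $t>0$,
\[
\frac\mu{2L}e^{-23\varrho t}\leq\mathcal R_p(t)\leq e^{-\varrho t/64}\, .
\]
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:lower} also shows that no tuning is good for all moments at once.

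\begin{corollary}[Acceleration forces heavy tails]
\label{cor:forced}
Consider a family of linear clock-driven methods, one for each horizon $t\geq1$.
\begin{enumerate}
\item Suppose that $\E\,\cE(\hat x)\leq K/t^2$ for all $t$ and all $f_\lambda$. Then for $p>\max(1,2000K)$ and $t\geq p$, we have $\Vert\cE(\hat x)\Vert_p\geq\frac12e^{t/p}$ on $f_1$.
\item Suppose that, for some $K,a>0$, we have $\P(\cE(\hat x)>K\log^a(e/\delta))\leq\delta$ on $f_1$, for all $t$ and all $\delta\in(0,1)$. Then there is $c>0$ such that, for all large $t$, $\E\,\cE(\hat x)\geq c/(t\log t)$ on some $f_\lambda$.
\end{enumerate}
\end{corollary}

Hence no such family satisfies a bound of the form \eqref{eq:counter}, and the parameters that give \eqref{eq:highprob} have to depend on $\delta$.

Finally, the obstruction is not specific to continuous time. In randomized coordinate descent, each coordinate is updated on its own Bernoulli clock, and the iteration index plays the role of time.

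\begin{proposition}[Randomized coordinate methods]
\label{prop:coordinate}
Let $d\geq2$, let $(e_i)$ be the canonical basis of $\R^d$, and let $i_1,\dots,i_n$ be independent and uniform in $\{1,\dots,d\}$. For deterministic coefficients $h_{kj}$ and $w_j$, consider the method
\[
y_k=x_0-\sum_{1\leq j<k}h_{kj}\,\partial_{i_j}f(y_j)\,e_{i_j}\, ,\qquad\hat x=x_0-\sum_{j=1}^nw_j\,\partial_{i_j}f(y_j)\,e_{i_j}\, .
\]
Theorem~\ref{thm:lower} holds for this method, with $t=n\log\frac d{d-1}$, $f_\lambda(x)=\lambda L\Vert x\Vert^2/2$ and $x_0=e_1$.
\end{proposition}

Here $n/d\leq t\leq2n/d$. Thus any such method with expected error $O(d^2/n^2)$, for instance the accelerated coordinate descent of \citet{nesterov2012}, has a moment of fixed order that grows exponentially in $n/d$. The corollaries and the proposition are proved in Appendix~\ref{ap:lower}.

\section{Conclusion}

Replacing the iteration counter by a clock preserves Nesterov's rates in expectation. In $L^p$, it costs a factor of order $p$ in the convex error, and a factor of order $\sqrt p$ in the strongly convex exponent as long as $p\leq L/\mu$. The original parameters protect the first moment and no higher one. With other parameters, the two variables of the continuized acceleration are enough to reach the optimal order among linear clock-driven methods.

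Two questions remain open. We have not shown that the factor $\log(1/\delta)$ in \eqref{eq:highprob} is necessary for a method that is tuned to a single $\delta$ and has no moment guarantee. Also, for coordinate methods we only have the lower bound, as our proof of the upper bound uses the nonexpansiveness of full gradient steps.

\appendix

\section{Toolbox}
\label{ap:toolbox}

In all the appendices, we take $L=1$, $x_*=0$ and $f(x_*)=0$. The general case follows by translating $f$, dividing it by $L$, and multiplying the stepsizes by $L$. The facts gathered here are classical.

\subsection{Gradient steps}
Write $x^+=x-\nabla f(x)$. For all $x,u\in\R^d$,
\begin{equation}
\label{eq:descent}
f(x^+)\leq f(x)-\tfrac12\Vert\nabla f(x)\Vert^2\, ,\qquad\Vert x^+-u^+\Vert\leq\Vert x-u\Vert\, .
\end{equation}
The first inequality follows from smoothness, and the second from the cocoercivity of $\nabla f$ \citep[Theorem 2.1.5]{nesterov2004}. The first one and convexity give $f(x^+)\leq f(u)+\frac12\Vert x-u\Vert^2-\frac12\Vert x^+-u\Vert^2$. We sum this along gradient descent, whose values decrease. The $n$-th iterate $x^{(n)}$ started from $x$ thus satisfies
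\begin{equation}
\label{eq:gd}
f(x^{(n)})\leq f(u)+\frac{\Vert x-u\Vert^2}{2n}\, .
\end{equation}
By \eqref{eq:descent}, $\Vert\nabla f(u)\Vert^2\leq2f(u)$. Smoothness and the Cauchy--Schwarz inequality then give, for all $\tau>0$,
\begin{equation}
\label{eq:moreau}
f(x)\leq\left(\sqrt{f(u)}+\frac{\Vert x-u\Vert}{\sqrt2}\right)^2\leq(1+\tau)\left(f(u)+\frac{\Vert x-u\Vert^2}{2\tau}\right).
\end{equation}

\subsection{Poisson processes}
A Poisson variable of mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$. If each point of a Poisson process of rate $1$ on $(0,t]$ is kept independently with probability $\lambda$, the result is a Poisson process of rate $\lambda$ \citep[Chapter 5]{kingman1993}. Given their number, the points of both processes are independent and uniform. Hence the law of the second process has density $\lambda^{N_t}e^{(1-\lambda)t}$ with respect to the law of the first.

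For a function $\psi(t,x,z)$ of class $C^1$, define
\begin{align*}
\cD\psi&=\partial_t\psi+\eta_t\langle\nabla_x\psi,z-x\rangle+\eta'_t\langle\nabla_z\psi,x-z\rangle\, ,\\
\psi^+&=\psi(t,x-\gamma_t\nabla f(x),z-\gamma'_t\nabla f(x))\, .
\end{align*}

\begin{proposition}
\label{prop:dynkin}
Suppose that the parameters of \eqref{eq:x}--\eqref{eq:z} are continuous on $[0,\infty)$. If $\psi\geq0$ is of class $C^1$ and $\cD\psi+\psi^+-\psi\leq0$ everywhere, then $\E\,\psi(t,x_t,z_t)\leq\psi(0,x_0,z_0)$.
\end{proposition}

\begin{proof}
By the chain rule between jumps, $\psi(t,x_t,z_t)-\psi(0,x_0,z_0)$ is the sum of $\int_0^t(\cD\psi+\psi^+-\psi)(s,x_s,z_s)\diff s$ and of the local martingale $\int_0^t(\psi^+-\psi)(s,x_{s-},z_{s-})(\diff N_s-\diff s)$. We conclude by localization and Fatou's lemma.
\end{proof}

\subsection{The two-constants theorem on a half-disc}

\begin{proposition}
\label{prop:two}
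Let $g$ be holomorphic in a neighborhood of the disc $|\zeta|\leq\rho$. Suppose that $|g|\leq K$ on this disc and $|g|\leq\varepsilon$ on $[-\rho,\rho]$, with $K,\varepsilon>0$. Then for $0<y<\rho$,
\[
|g(\mathrm iy)|\leq\varepsilon^{1-\omega}K^\omega\, ,\qquad\omega=\frac4\pi\arctan\frac y\rho\, .
\]
\end{proposition}

\begin{proof}
The function $H(\zeta)=\frac2\pi\arg\frac{\rho+\zeta}{\rho-\zeta}$ is bounded and harmonic in the upper half-disc. It equals $0$ on the open diameter, $1$ on the open arc, and $\omega$ at $\mathrm iy$. Apply the maximum principle to the subharmonic function $\log|g|-(1-H)\log\varepsilon-H\log K$. This function is bounded above, so the two corners can be ignored.
\end{proof}

\section{Analysis of the original parameters: proof of Theorem~\ref{thm:tails}}
\label{ap:tails}

Run the process on $f(x)=x^2/2$ from $x_0=1$, and write $Y_k=x_{T_k-}$ and $Z_k=z_{T_k}$. We have $Y_1=Z_0=1$, and $x_{T_k}=0$ for $k\geq1$. Solving the mixing equation gives $x_t=(1-T_k^2/t^2)Z_k$ for $T_k<t<T_{k+1}$. Therefore
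\begin{equation}
\label{eq:product}
Y_{k+1}=\left(1-\frac{T_k^2}{T_{k+1}^2}\right)Z_k\, ,\qquad Z_{k+1}=\left(1-\Delta_{k+1}+\frac{\Delta_{k+1}^2}{2T_{k+1}}\right)Z_k\, .
\end{equation}

The variable $(1-\Delta_1)^2$ has mean $1$ and is not constant, so $\E|1-\Delta_1|^{2p}>1$. Hence there are a compact set $S\subset(0,\infty)\setminus\{1\}$ and a number $\theta>0$ such that
\[
\int_S|1-\tau|^{2p}e^{-(1+\theta)\tau}\diff\tau=1\, .
\]
Let $\Q$ be the law under which the gaps are independent, with this integrand as their density on $S$. Set
\[
D=\max(2,\max S)\, ,\qquad\Lambda_k=e^{\theta T_k}\prod_{j=1}^k|1-\Delta_j|^{-2p}\, ,\qquad V_k=\frac{|Z_k|}{T_k}\, .
\]
Let $\sigma$ be a stopping time of the sequence $(\Delta_k)$ that is finite $\Q$-almost surely, and let $\Gamma_\sigma$ be the event that $\sigma<\infty$ and $\Delta_1,\dots,\Delta_\sigma\in S$. By summing over the values of $\sigma$, we obtain, for every non-negative function $W$ of $(\Delta_1,\dots,\Delta_\sigma)$,
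\begin{equation}
\label{eq:tilt}
\E\left[W\mathbf 1_{\Gamma_\sigma}\right]=\E_\Q\left[W\Lambda_\sigma\right].
\end{equation}

Given the past, the factor $Z_k/Z_{k-1}$ in \eqref{eq:product} vanishes for at most two values of $\Delta_k$. Thus $\Q$-almost surely, no $Z_k$ vanishes. Under $\Q$, we also have $T_k\geq k\min S$, and the ratio of this factor to $1-\Delta_k$ tends to $1$. It follows that $T_k^{-1}\log(\Lambda_kV_k^{2p})\to\theta$. Hence
\begin{equation}
\label{eq:xi}
\xi:=\inf_{k\geq1}\Lambda_kV_k^{2p}e^{-\theta T_k/2}>0\qquad\Q\text{-almost surely.}
\end{equation}

\subsection{Proof of the first part (moments)}
Let $t\geq2D+2$, and let $\sigma$ be the first index such that $T_\sigma\geq t-D-1$. On $\Gamma_\sigma$, we have $t/2\leq T_\sigma\leq t-1$. Under $\P$, with conditional probability $e^{-D-1}$, the next gap exceeds $D+1$. In that case $|x_t|=(1-T_\sigma^2/t^2)|Z_\sigma|\geq|Z_\sigma|/t\geq V_\sigma/2$. By \eqref{eq:tilt} and \eqref{eq:xi},
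\[
\E|x_t|^{2p}\geq e^{-D-1}4^{-p}\,\E_\Q\left[\Lambda_\sigma V_\sigma^{2p}\right]\geq e^{-D-1}4^{-p}\,\E_\Q[\xi]\,e^{\theta t/4}\, .
\]
As $\cE(x_t)=x_t^2/2$, this proves the first part.

\subsection{Proof of the second part (tail probabilities)}

\subsubsection*{Probability of an excursion}
Let $\Omega_M$ be the event that, for some index $i$,
\[
T_i\geq2\, ,\qquad|Y_j|\leq M\ \text{ for all }j<i\, ,\qquad|Y_i|\geq2M\, .
\]
We claim that there are $c>0$ and $M_0\geq4$, depending only on $p$, such that
\begin{equation}
\label{eq:excursion}
\P(\Omega_M)\geq cM^{-2p}\qquad\text{for all }M\geq M_0\, .
\end{equation}
Since $\E_\Q\Lambda_1=\P(\Delta_1\in S)\leq1$, the sequence $\Lambda_k$ is a non-negative $\Q$-supermartingale. It is thus almost surely bounded, and \eqref{eq:xi} shows that $V_k\to\infty$ under $\Q$. Let $\sigma$ be the first index such that $V_\sigma\geq M/(2D)$.

On $\Gamma_\sigma$, \eqref{eq:product} gives $|Z_{k+1}|\leq D|Z_k|$ for $k<\sigma$. In particular, $V_\sigma\leq D^\sigma/\min S$. If $M_0$ is large enough, this forces $\sigma\geq2$ and $T_\sigma\geq8D$. Then $V_\sigma\leq DV_{\sigma-1}\leq M$, and for $1\leq k<\sigma$,
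\[
|Y_{k+1}|\leq\frac{2\Delta_{k+1}}{T_{k+1}}|Z_k|\leq2DV_k\leq M\, .
\]
If moreover $\Delta_{\sigma+1}\geq8D$, then
\[
|Y_{\sigma+1}|\geq\frac{\Delta_{\sigma+1}T_\sigma}{\Delta_{\sigma+1}+T_\sigma}V_\sigma\geq4DV_\sigma\geq2M\, ,
\]
and $\Omega_M$ holds with $i=\sigma+1$. Therefore $\P(\Omega_M)\geq e^{-8D}\E_\Q\Lambda_\sigma\geq e^{-8D}\E_\Q[\xi]M^{-2p}$, which is \eqref{eq:excursion}.

\subsubsection*{A function that remembers the excursion}
Fix $M\geq M_0$. For a large horizon $t$, let $\epsilon=M/(8t^2)$ and
\[
\cC=\{(a,a')\in\R^2:\ a\leq\epsilon,\ a+|a'|\leq M+\epsilon\}\, ,\qquad f(x)=\max_{g\in\cC}\left\{\langle g,x\rangle-\tfrac12\Vert g\Vert^2\right\}.
\]
The function $f$ is convex, and its gradient is the projection onto $\cC$. It is therefore $1$-smooth, with minimum $0$ at the origin. We use three properties of the gradient at a point $(a,a')$.
\begin{itemize}
\item Its first coordinate is always at most $\epsilon$.
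\item If $a\geq\epsilon$ and $|a'|\leq M$, the gradient is $(\epsilon,a')$.
\item If $\epsilon\leq a\leq1$ and $|a'|\geq2M$, its first coordinate is $\frac12(a-|a'|+M+\epsilon)\leq1-M/2\leq-M/4$. Indeed, this is the first coordinate of the projection onto the half-plane $\{g:\ g_1+\operatorname{sign}(a')g_2\leq M+\epsilon\}\supset\cC$, and this projection belongs to $\cC$.
\end{itemize}
Now run the process on this function from $x_0=(1,1)$, with the same clock. Solving the mixing equation gives
\begin{equation}
\label{eq:kernel}
x_s=x_0-\sum_{j=1}^{N_s}h(s,T_j)\nabla f(x_{T_j-})\, ,\qquad h(s,r)=\frac{r^2}{s^2}+\left(1-\frac{r^2}{s^2}\right)\frac r2\, .
\end{equation}
Note that $h(s,r)$ lies between $1$ and $r/2$.

Fix a realization of the clock in $\Omega_M$, with index $i$, such that $N_t/t\to1$. For all large $t$, we have $t\geq T_i$, $N_t\leq2t$ and $\epsilon(1+iT_i/2)\leq1$. By induction on $j\leq i$, using \eqref{eq:kernel} and the second property, the point $x_{T_j-}$ has its first coordinate in $[\epsilon,1]$ and its second coordinate equal to $Y_j$. The third property thus applies to the $i$-th gradient, which has weight $h(t,T_i)\geq1$ in $x_t$. We apply the first property to all the other gradients, whose weights lie in $[0,t/2]$. The first coordinate of $x_t$ is then at least
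\[
1+\frac M4-\epsilon N_t\frac t2\geq\frac M8\, .
\]
Taking $g=(\epsilon,0)$ in the definition of $f$, we get $f(x_t)\geq\epsilon M/8-\epsilon^2/2\geq\epsilon M/16$. As $\Vert x_0\Vert^2=2$, this means that $\cE(x_t)\geq M^2/(256t^2)$. By Fatou's lemma,
\[
\liminf_{t\to\infty}\P\left(\cE(x_t)\geq\frac{M^2}{256\,t^2}\right)\geq\P(\Omega_M)\geq cM^{-2p}\, .
\]
The choice $M=\max(M_0,16\sqrt K)$ concludes the proof.

\section{Analysis of the retuned parameters: proof of Theorem~\ref{thm:upper}}
\label{ap:upper}

By scaling, we may assume that $\Vert x_0\Vert=1$. We treat the two cases together. In the convex case, we first study the process in which $\eta_t=2/(t+b)$ at all times. In both cases, $\eta_t\gamma'_t=2/b$ and $\eta'$ is constant. We often omit the time index.

\subsection{Choice of the weights}
Define
\[
\alpha=\frac{\eta'(\gamma'-1)+\dot\gamma'}{\gamma'}\, ,\qquad\beta=\eta(\gamma'-1)+\alpha\, ,\qquad B=e^{\eta't}\, ,\qquad C=3B\gamma'^2\, ,\qquad A=\frac C{3\eta\gamma'+\beta}\, .
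\]
We claim that
\begin{equation}
\label{eq:conditions}
0\leq\beta\leq\frac2b\, ,\qquad\dot A\leq\eta A\, ,\qquad\dot C\leq2\alpha C\, ,\qquad\eta'B\leq\mu\eta A\, .
\end{equation}
In the convex case, $\eta'=0$ and $\dot C/C=\eta=2\alpha$. Moreover, $\beta=\frac2b-\frac1{t+b}$ is positive and increasing, so $\dot A/A\leq\dot C/C$. In the strongly convex case, $\gamma'\geq2$, so $\alpha=\eta(1-1/\gamma')\geq\eta/2$ and $\beta=\eta(\gamma'-1/\gamma')\in[0,2/b]$. Also $\dot A/A=\dot C/C=\eta$, and $\mu A\geq\mu bC/8=3\mu B/(2b\eta^2)\geq B$. This proves \eqref{eq:conditions}.

The definition of $A$, the bounds on $\beta$ and the value $b=64p$ give
\begin{equation}
\label{eq:weights}
8p\leq\frac AC\leq11p\, ,\qquad B\gamma'^2\leq\frac A{24p}\, ,\qquad\frac{A\beta}C\leq\frac14\, ,\qquad A\eta+\frac{A\beta}CB\gamma'=B\gamma'\, .
\end{equation}

\subsection{The $p$-th power of the Lyapunov function}
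Let $\varphi$ be defined by \eqref{eq:lyapunov}. The expression to be minimized is of class $C^1$ in all its variables, and strongly convex in $v$. Its minimizer $v$ is thus unique and continuous in $(t,x,z)$. By the envelope theorem, $\varphi$ is of class $C^1$, and its derivatives can be computed with $v$ held fixed. Write
\[
u=x-v\, ,\qquad\zeta=z-\gamma'v\, ,\qquad G=\nabla f(u)\, ,\qquad\Sigma=A\Vert G\Vert^2\, .
\]
The optimality condition for $v$ reads
\begin{equation}
\label{eq:optimality}
Cv=AG+B\gamma'\zeta\, .
\end{equation}

\subsubsection*{Effect of the mixing}
We have $\nabla_x\varphi=AG$, $\nabla_z\varphi=B\zeta$, $\dot B=\eta'B$ and $z-x=\zeta-u+(\gamma'-1)v$. Therefore
\begin{align*}
\cD\varphi={}&\dot Af(u)+\frac{\eta'B}2\Vert\zeta\Vert^2+A\eta\langle G,\zeta-u\rangle+B\eta'\langle\zeta,u-\zeta\rangle\\
&+A\eta(\gamma'-1)\langle G,v\rangle-\alpha B\gamma'\langle\zeta,v\rangle+\frac{\dot C}2\Vert v\Vert^2\, .
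\end{align*}
We have $\langle G,u\rangle\geq f(u)+\frac\mu2\Vert u\Vert^2$ and $\langle\zeta,u-\zeta\rangle\leq\frac12(\Vert u\Vert^2-\Vert\zeta\Vert^2)$. With \eqref{eq:conditions}, these show that the first line is at most $A\eta\langle G,\zeta\rangle$. In the second line, we substitute $B\gamma'\zeta=Cv-AG$. Using \eqref{eq:conditions} and \eqref{eq:optimality} again, this line becomes
\[
A\beta\langle G,v\rangle+\left(\frac{\dot C}2-\alpha C\right)\Vert v\Vert^2\leq A\beta\langle G,v\rangle=\frac{A\beta}C\left(\Sigma+B\gamma'\langle G,\zeta\rangle\right).
\]
Adding the two bounds and using \eqref{eq:weights}, we obtain
\begin{equation}
\label{eq:drift}
\cD\varphi\leq B\gamma'\langle G,\zeta\rangle+\frac\Sigma4\, .
\end{equation}

\subsubsection*{Effect of a gradient step}
In the minimum that defines $\varphi^+$, we try $\tilde v=x^+-u^+=v-\nabla f(x)+G$. Then $x^+-\tilde v=u-G$ and $z-\gamma'\nabla f(x)-\gamma'\tilde v=\zeta-\gamma'G$. By \eqref{eq:descent}, $f(u-G)\leq f(u)-\frac12\Vert G\Vert^2$ and $\Vert\tilde v\Vert\leq\Vert v\Vert$. Hence
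\[
\varphi^+\leq\varphi+J\, ,\qquad J:=-\frac{A-B\gamma'^2}2\Vert G\Vert^2-B\gamma'\langle G,\zeta\rangle\, .
\]
With \eqref{eq:drift} and $B\gamma'^2\leq A/24$, this gives
\begin{equation}
\label{eq:first}
\cD\varphi+J\leq-\left(\frac14-\frac1{48}\right)\Sigma\, .
\end{equation}

\subsubsection*{Size of $J$}
By \eqref{eq:optimality}, the Cauchy--Schwarz inequality and \eqref{eq:weights},
\[
A^2\Vert G\Vert^2\leq(C+B\gamma'^2)\left(C\Vert v\Vert^2+B\Vert\zeta\Vert^2\right)\leq8B\gamma'^2\varphi\leq\frac{A\varphi}{3p}\, .
\]
Thus $\Sigma\leq\varphi/(3p)$. The first term of $J$ is at most $\Sigma/2\leq\sqrt{\Sigma\varphi/(12p)}$ in absolute value. The second is at most $\sqrt{B\gamma'^2\Vert G\Vert^2}\sqrt{2\varphi}\leq\sqrt{\Sigma\varphi/(12p)}$ in absolute value. Hence
\begin{equation}
\label{eq:size}
J^2\leq\frac{\Sigma\varphi}{3p}\, ,\qquad|J|\leq\frac\varphi{3p}\, .
\end{equation}

\subsubsection*{Raising to the power $p$}
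Suppose that $\varphi>0$. We have $e^y\leq1+y+\frac23y^2$ for $|y|\leq\frac13$. Applying this to $y=pJ/\varphi$ and using \eqref{eq:size},
\[
(\varphi^+)^p\leq\varphi^pe^{pJ/\varphi}\leq\varphi^p+p\varphi^{p-1}\left(J+\frac29\Sigma\right).
\]
Together with \eqref{eq:first}, this gives
\[
\cD(\varphi^p)+(\varphi^+)^p-\varphi^p\leq p\varphi^{p-1}\left(-\frac14+\frac1{48}+\frac29\right)\Sigma=-\frac p{144}\varphi^{p-1}\Sigma\leq0\, .
\]
If $\varphi=0$, then $\Sigma=J=\varphi^+=0$ and $\cD\varphi\leq0$, so the left-hand side is again non-positive. By Proposition~\ref{prop:dynkin}, and then by the choice $v=x_0$ in \eqref{eq:lyapunov},
\[
\Vert\varphi(t,x_t,z_t)\Vert_p\leq\varphi(0,x_0,x_0)\leq\frac{(\gamma'_0-1)^2+C_0}2\, .
\]
Let $F(x)=\min_u\{f(u)+\Vert x-u\Vert^2/(22p)\}$. By \eqref{eq:weights}, $\varphi(t,x,z)\geq A_tF(x)\geq8pC_tF(x)$. With \eqref{eq:moreau} for $\tau=11p$, we have shown that
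\begin{equation}
\label{eq:envelope}
\Vert F(x_t)\Vert_p\leq\frac{(\gamma'_0-1)^2+C_0}{16p\,C_t}\, ,\qquad f\leq12pF\, .
\end{equation}

\subsection{Proof of the first part (convex case)}
Here $\gamma'_0=1$ and $C_s=3(1+s/b)^2$. We apply \eqref{eq:envelope} at time $t/2$:
\[
\Vert F(x_{t/2})\Vert_p\leq\frac1{16p\,(1+t/(2b))^2}\leq\min\left(\frac1{16p},\frac{1024\,p}{t^2}\right).
\]
After time $t/2$, the variable $x$ performs $n=N_t-N_{t/2}$ steps of gradient descent, and $n$ is independent of $x_{t/2}$. If $n\geq11p$, then $f(x_t)\leq F(x_{t/2})$ by \eqref{eq:gd}. In all cases, $f(x_t)\leq f(x_{t/2})\leq12pF(x_{t/2})$.

If $t\leq b$, the last bound gives $\Vert f(x_t)\Vert_p\leq3/4\leq3e^{-t/b}$. If $t\geq b$, then $11p\leq t/4$, so $\P(n<11p)\leq e^{-t/16}$. Therefore
\[
\Vert f(x_t)\Vert_p\leq\Vert F(x_{t/2})\Vert_p\left(1+12p\,e^{-t/(16p)}\right)\leq\frac{1024\,p}{t^2}+\frac34e^{-t/(16p)}\, .
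\]
Finally, since $1024e\leq2800$, Markov's inequality for $F(x_{t/2})^p$ gives, for $t\geq b$,
\[
\P\left(f(x_t)>\frac{2800\,p}{t^2}\right)\leq e^{-p}+\P(n<11p)\leq2e^{-p}\, .
\]

\subsection{Proof of the second part (strongly convex case)}
Here $C_t=C_0e^{\eta t}$ and $(\gamma'_0-1)^2\leq C_0/3$. By \eqref{eq:envelope}, $\Vert F(x_t)\Vert_p\leq e^{-\eta t}/(12p)$, and thus $\Vert f(x_t)\Vert_p\leq e^{-\eta t}$.

\section{Lower bounds: proofs of the results of Section~\ref{sec:optimality}}
\label{ap:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $x_0=1$. For a finite set $\Pi\subset(0,t]$ of gradient times, let $X_\lambda(\Pi)$ be the output of the method on $f_\lambda$. The error is $\lambda X_\lambda(\Pi)^2/2$.

\subsubsection*{Changing the curvature amounts to thinning the clock}
Unrolling Definition~\ref{def:linear}, we obtain
\[
X_\lambda(\Pi)=\sum_{I\subset\Pi}\lambda^{|I|}c(I)\, ,
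\]
where $c(\emptyset)=1$ and $c(\{s_1<\dots<s_k\})=(-1)^kw(s_k)h(s_k,s_{k-1})\cdots h(s_2,s_1)$. The coefficient $c(I)$ does not depend on the points of $\Pi$ outside $I$. This is where we use that the method does not count its steps.

For $\lambda\in(0,1]$, let $\Pi_\lambda$ be obtained by keeping each point of $\Pi$ independently with probability $\lambda$. A subset $I$ survives with probability $\lambda^{|I|}$, so
\[
X_\lambda(\Pi)=\E\left[X_1(\Pi_\lambda)\mid\Pi\right].
\]
Now let $\Pi$ be the set of times of the clock. The law of $\Pi_\lambda$ has the bounded density $\ell_\lambda=\lambda^{N_t}e^{(1-\lambda)t}$ with respect to the law of $\Pi$, and $X_1(\Pi)$ is integrable by \eqref{eq:moment}. Hence $X_\lambda(\Pi)$ is integrable, and
\begin{equation}
\label{eq:thinning}
\E X_\lambda(\Pi)=m(\lambda)\, ,\qquad\text{where }m(\lambda):=\E\left[X_1(\Pi)\,\ell_\lambda\right].
\end{equation}
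The last formula defines $m$ for all complex $|\lambda|\leq1$. It is the product of $e^{(1-\lambda)t}$ and of a power series with summable coefficients. Thus $m$ is continuous on the closed unit disc and holomorphic inside. Moreover, $m(0)=X_1(\emptyset)=1$.

\subsubsection*{Growth of $m$ near the origin}
Let $r=2p$, and let $r'$ be the conjugate exponent. For complex $|\lambda|\leq1$,
\begin{equation}
\label{eq:density}
\Vert\ell_\lambda\Vert_{r'}=\exp\left(t\left(1-\operatorname{Re}\lambda+\frac{|\lambda|^{r'}-1}{r'}\right)\right)\leq\exp\left(\frac tr+2t|\lambda|\right).
\end{equation}
Assumption \eqref{eq:moment} says that $\Vert X_1(\Pi)\Vert_r\leq e^{t/r}$. By H\"older's inequality,
\begin{equation}
\label{eq:growth}
|m(\lambda)|\leq\exp\left(\frac tp+2t|\lambda|\right).
\end{equation}

\subsubsection*{From growth to a lower bound}
Let $0<q\leq1/(8p)$ and $\varepsilon=\max_{\lambda\in[q,1]}|m(\lambda)|$. We have $\varepsilon>0$, since $m$ is holomorphic and $m(0)=1$. Let $\rho=1/\sqrt{2p}$ and $g(\zeta)=m(q+\zeta^2)$. For $|\zeta|\leq\rho$, we have $|q+\zeta^2|\leq5/(8p)<1$, so $|g(\zeta)|\leq e^{9t/(4p)}$ by \eqref{eq:growth}. On $[-\rho,\rho]$, we have $|g|\leq\varepsilon$. Finally, $g(\mathrm i\sqrt q)=m(0)=1$. Proposition~\ref{prop:two} gives
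\[
1\leq\varepsilon^{1-\omega}e^{9\omega t/(4p)}\, ,\qquad\text{with }\omega\leq\frac4\pi\sqrt{2pq}\leq\frac2\pi\, .
\]
It follows that
\[
\log\frac1\varepsilon\leq\frac\omega{1-\omega}\,\frac{9t}{4p}\leq\frac{9\sqrt2}{\pi-2}\,t\sqrt{\frac qp}\leq\frac{23}2\,t\sqrt{\frac qp}\, .
\]
Let $\lambda\in[q,1]$ be such that $|m(\lambda)|=\varepsilon$. By \eqref{eq:thinning} and Jensen's inequality, on $f_\lambda$,
\[
\E\,\cE(\hat x)\geq\frac\lambda2m(\lambda)^2\geq\frac q2\exp\left(-23\,t\sqrt{\frac qp}\right).
\]
The second part of the theorem is the case $q=\mu$. For the first part, take $q=p/(144t^2)$, which is at most $1/(8p)$ because $t\geq p$. The right-hand side is then $e^{-23/12}p/(288t^2)\geq p/(2000t^2)$.

\subsection{Proof of Corollary~\ref{cor:minimax}}
The upper bounds come from Theorem~\ref{thm:upper}, in which $\eta\geq\varrho/64$. For the lower bounds, note that no gradient is computed with probability $e^{-t}$, so $\Vert\cE(\hat x)\Vert_p\geq\frac12e^{-t/p}$ on $f_1$. This also settles the strongly convex case when $\mu>1/(8p)$, because then $1/p\leq\sqrt8\,\varrho$. In the remaining cases, if \eqref{eq:moment} fails, then $\Vert\cE(\hat x)\Vert_p\geq\frac12$ on $f_1$, which is enough. If \eqref{eq:moment} holds, we apply Theorem~\ref{thm:lower} and use $\Vert\cE(\hat x)\Vert_p\geq\E\,\cE(\hat x)$.

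\subsection{Proof of Corollary~\ref{cor:forced}}
The first part is the contrapositive of Theorem~\ref{thm:lower}.1. Under the assumption of the second part, the error on $f_1$ is stochastically dominated by $K(1+\Delta_1)^a$. Hence $\E[(2\cE(\hat x))^p]\leq(K'p)^{ap}$ for all $p\geq1$, where $K'$ depends only on $K$ and $a$. For $p=t/(2a\log t)$ and $t$ large, we have $1\leq p\leq t$ and $(K'p)^{ap}\leq e^t$. Theorem~\ref{thm:lower}.1 then gives an expected error of at least $1/(4000\,a\,t\log t)$ on some $f_\lambda$.

\subsection{Proof of Proposition~\ref{prop:coordinate}}
All coordinates but the first remain equal to $0$. The first coordinate of the output is $X_\lambda(\Pi)$, with the same expansion as above, for the set $\Pi=\{j:\ i_j=1\}$. This set contains each index independently with probability $\nu=1/d$, and $\Pi_\lambda$ does so with probability $\lambda\nu$. Thus \eqref{eq:thinning} holds with
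\[
\ell_\lambda=\lambda^{|\Pi|}\left(\frac{1-\lambda\nu}{1-\nu}\right)^{n-|\Pi|},
\]
and $m$ is a polynomial with $m(0)=1$. For complex $|\lambda|\leq1$,
\begin{align*}
\Vert\ell_\lambda\Vert_{r'}&=\left(\nu|\lambda|^{r'}+(1-\nu)^{1-r'}|1-\lambda\nu|^{r'}\right)^{n/r'}\\
&\leq(1-\nu)^{-n/r}\left(\nu|\lambda|+(1+\nu|\lambda|)^{r'}\right)^{n/r'}\leq(1-\nu)^{-n/r}(1+\nu|\lambda|)^{2n}\, .
\end{align*}
Since $(1-\nu)^{-n}=e^t$ and $n\nu\leq t$, the upper bound in \eqref{eq:density} holds. The rest of the proof of Theorem~\ref{thm:lower} is unchanged.

\end{document}
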